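# Selection from Fixed Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral state space models replace a learned linear dynamical system by fixed convolutional filters. We determine whether fixed filters can also replace a *selective* system, such as Mamba, whose gates depend on the input.

They can. Once $O(\log L)$ fixed delays are added to the spectral transform unit, two layers simulate every diagonal selective recurrence on sequences of length $L$, with logarithmic overhead in width. One layer does not suffice, whatever its filters.

The price is memory, and we determine it up to a constant factor. At inverse-polynomial accuracy, a stack of $D$ linear recurrences with input-independent transitions, joined by arbitrary nonlinearities, needs $\Theta(DL^{1/D})$ times the memory of the selective recurrence when $D\le\log L$. At larger depths, with at least $D$ channels, the factor is $\Theta(\log L/\log(eD/\log L))$. In particular, the original spectral architecture needs $\Theta(\log L/\log\log L)$ layers to do at polylogarithmic width what the modified one does in two.

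## 1 Introduction

Agarwal, Suo, Chen and Hazan [ASCH23] proposed that a sequence model need not learn its convolution kernels. Their spectral transform unit (STU), built on spectral filtering [HSZ17], approximates symmetric linear dynamical systems with polylogarithmically many fixed filters, however long the memory of the system.

State space models have since moved past time-invariant dynamics. Mamba [GD23], Griffin [DSF+24] and their relatives are built on the gated recurrence

$$x_t=a_t\odot x_{t-1}+v_t,\qquad x_0=0,\tag{1}$$

where the gates $a_t$ are computed from the input. Gu and Dao argue that this *selection* is what time-invariant models, including global convolutions, lack. The case for fixed filters therefore depends on whether a deep network of them can reproduce (1), and at what cost.

**Why is selection hard for fixed filters?** The coefficient of $v_s$ in $x_t$ is $a_{s+1}\cdots a_t$. Writing it as a ratio of prefix products reduces (1) to two prefix sums [Hei23], but the intermediate values are exponentially large in $L$. A parallel scan [Ble89] is stable, but uses $\log L$ rounds.

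**Why is a lower bound hard?** If (1) has $n$ channels, only $n$ numbers need to cross any point in time. A communication bottleneck therefore cannot separate selective models from non-selective ones. Circuit complexity places both in $\mathsf{TC}^0$ [MPS24]. A separation must use the fact that a non-selective layer forgets on a schedule fixed in advance, and it must survive nonlinearities between layers.

### 1.1 Our Contributions

1. **Two layers of fixed filters suffice** (Theorem 3.1). The guarantee holds for all gate sequences, including complex gates and exact resets. For a symmetric generator, the width is also independent of the hidden dimension (Corollary 3.2).
2. **A tight law for the memory saved by selection** (Theorem 4.1). This is the main result. The lower bound allows dense and time-varying transitions and arbitrary maps between layers. Constant real diagonal transitions attain it.
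3. **A depth hierarchy for the stacked STU** (Corollary 4.2). At depth $D$, the width needed for (1) is $nL^{1/D}$ up to logarithmic factors.
4. **A separation on random data** (Theorem 5.1). A polynomial gap already appears when events have independent power-law waiting times.

### 1.2 Related work

**State space models.** Deep time-invariant models are universal when their size is unrestricted [WX23], so the question is quantitative. Selective layers implement the flip-flop task of [LAG+23], as shown in [SVH24]. Gating mechanisms are compared through temporal logics in [ANL26], and [SKRC26] characterizes the groups tracked by diagonal layers at finite precision. Heo et al. [HNI+26] simulate word problems at logarithmic depth. The multi-layer lower bounds of [ZLWS26] concern function composition and do not isolate the role of gating. We know of no earlier tight tradeoff between depth, length and memory for removing selection.

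**Convolutional models.** Gated convolutions simulate arithmetic circuits [AET+24], which gives polylogarithmic depth when applied to a scan. Dilated and multiresolution filters appear in [ODZ+16, SWF23]. Our two-layer construction combines the block factorization of gates [DG24] with the block schedule of zero-latency convolution [Gar95]. The conversion of an STU into a small recurrence is due to [SFDH25]; we prove the version we need.

**Techniques.** The lower bound follows Landauer's idea that overwriting requires erasure [Lan61]. It uses entropy increments as in [KV83], and two standard facts about degraded Gaussian channels [LH78], which we reprove. Tradeoffs of the same binomial shape occur in dynamic data structures [BS80] and checkpointing [Gri92], where stored items cannot be mixed or encoded.

## 2 Preliminaries

Throughout, $L\ge8$, logarithms are natural unless marked, and $c>0$ denotes an absolute constant.

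**The task.** In (1), $x_t\in\mathbb C^n$ and all entries of $a_t,v_t$ have modulus at most one. The input $u_t$ lists $v_t$ and the moduli and phases of $a_t$. A model with outputs $y_t$ *simulates $n$ gated channels with error $\varepsilon$* if

$$\mathbb E\|y_t-x_t\|^2\le n\varepsilon^2$$

for every input sequence and every $t\le L$. The expectation is over the model's internal noise, if any.

In a *register input*, each step is either a *write* ($a_t=0$, $v_t\in[-1,1]^n$) or *idle* ($a_t=1$, $v_t=0$). Then $x_t$ is the last value written.

**Convolutional models.** A model of depth $D$ computes

$$z^r_t=\sum_{s\le t}\mathcal K^r_{t-s}\,\pi^r_s(u_s,z^{<r}_s),\qquad y_t=\pi^{D+1}_t(u_t,z^{\le D}_t).$$

Its width $W$ is the largest input or output dimension of a kernel. It is *$\Lambda$-regular*, for $\Lambda\ge1$, if its weight matrices have norm at most $\Lambda$ and its position-wise maps $\pi^r_t$ are bounded by $\Lambda$ and $\Lambda$-Lipschitz. By Kirszbraun's theorem and clipping, it is enough to require this on reachable arguments.

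The position-wise maps are more general than the single GLU used in [ASCH23]. In our constructions they are explicit formulas in sums, products, exponentials, logarithms, clipping and the digits of $t$. If $t$ is not supplied, one extra layer computes it by summing a constant.

**Spectral filtering.** Let $\mu_\alpha(i)=(\alpha-1)\alpha^i$ for $0\le i<L$. Let $(\sigma_k,\phi_k)$ be the eigenpairs of $\int_0^1\mu_\alpha\mu_\alpha^\top d\alpha$, in decreasing order. With sequences equal to zero at nonpositive times, an STU is the convolution

$$\hat y_t=\hat y_{t-2}+\sum_{i=0}^2M_iu_{t-i}+\sum_{k\le K}\sum_\pm M_k^\pm\sigma_k^{1/4}\sum_i(\pm1)^i\phi_k(i)u_{t-2-i}.\tag{2}$$

A *stacked STU* is a convolutional model with layers of this form. We use the scalar case of [ASCH23, Theorem 3.1], with the weights given in its proof.

**Theorem 2.1 ([ASCH23]).** *For $\alpha\in[0,1]$ and $\eta\in(0,1/2)$, there is a scalar STU with $K=O(\log L\log(L/\eta))$ and weights $O(1)$ whose output is within $\eta$ of $\sum_i\alpha^iu_{t-i}$ for all $t\le L$ and all inputs bounded by one.*

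**Non-selective stacks.** Such a stack has states $h^r_t\in\mathbb R^{N_r}$, initially zero, and computes

$$h^r_t=A^r_th^r_{t-1}+\pi^r_t(u_t,h^{<r}_t)+\rho\,\xi^r_t,\qquad y_t=\pi^{D+1}_t(u_t,h^{\le D}_t).\tag{3}$$

The matrices satisfy $\|A^r_t\|\le1$ and do not depend on the input. The maps $\pi^r_t$ are arbitrary measurable functions. This form includes contractive time-invariant systems, linear attention with fixed decay, and sliding-window attention.

The independent standard Gaussians $\xi^r_t$ model finite precision. Some such restriction is necessary, since one exact real number can store an entire discretized history. Suppose $\mathbb E\|h^r_t\|^2\le R^2$ on all inputs under consideration. The *memory* of the stack is

$$S=\sum_rS_r,\qquad S_r=\frac{N_r}{2}\log\Big(1+\frac{R^2}{\rho^2}\Big).$$

This is the total state dimension times the precision. Under the same noise, recurrence (1) itself attains error $\varepsilon$ with memory $O(n\log(nL/\varepsilon))$.

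## 3 Dilated Spectral Transform Unit

The *dilated STU* replaces the three input taps in (2) by

$$\sum_{b\in\{0,1,2,4,\dots\},\ b<L}\ \sum_{i=0}^2M_{b,i}\,u_{t-b-i}.$$

Its filters are still fixed, and there are only $O(\log L)$ new ones.

**Theorem 3.1.** *For every $n$, $L$ and $\varepsilon\in(0,1/2)$, a model with two dilated STU layers and width $O(n\log L)$ simulates $n$ gated channels with error $\varepsilon$. The model is $\mathrm{poly}(nL/\varepsilon)$-regular, and all its STU weights lie in $\{0,\pm1\}$.*

The first layer replays each dyadic block just after it ends. By then the block's total decay is known, so each input can be discounted to the end of its block by a factor of modulus at most one. The second layer sums the discounted inputs. Each block summary arrives late, but shorter blocks cover the delay.

The dimension-free guarantee of spectral filtering now extends to selective systems.

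**Corollary 3.2.** *Consider $x_t=e^{-\Delta_tA}x_{t-1}+Bu_t$, where $A\succeq0$ has any dimension. The inputs are $u_t\in\mathbb R^{d}$ with $\|u_t\|\le1$ and step sizes $\Delta_t\in\{0\}\cup[1,\Delta]$. A two-layer dilated STU model of width $O(d\log^3(L\Delta/\varepsilon))$ approximates $Cx_t$ within $\varepsilon\|B\|\|C\|$ for all $t\le L$. Only its final linear readout depends on $A,B,C$.*

Both statements are proved in Appendix A.

## 4 Stacked STU and the Price of Selection

A long delay has a large state, so Theorem 3.1 uses much more memory than (1). We now show how much extra memory is unavoidable. Define

$$\Gamma(L,D)=\begin{cases}D\,L^{1/D},&1\le D\le\log L,\\[1ex] \dfrac{\log L}{\log(eD/\log L)},&\log L<D\le L.\end{cases}$$

Up to constant factors, this is the least $C$ with $\binom{C+D}{D}\ge L$.

**Theorem 4.1.** *Let $1\le D\le L$ and $0<\varepsilon\le1/10$.*

*(a) Every non-selective stack of depth at most $D$ that simulates $n$ gated channels with error $\varepsilon$ has memory*

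$$S\ge c\,n\,\Gamma(L,D)\log(1/\varepsilon).$$

*This holds even if accuracy is required only on register inputs and only at time $L$.*

*(b) There is such a stack with total state dimension $O(n\Gamma(L,D)+D)$ and $\log(R/\rho)=O(\log(nL/\varepsilon))$. Its transition matrices are constant and diagonal, with entries in $[0,1]$.*

Thus, if $\varepsilon\le1/(nL)$ and $D\le\max(n,\log L)$, the optimal memory is $\Theta(n\Gamma(L,D)\log(1/\varepsilon))$. Matching the memory of a selective layer within a constant factor requires depth $L^{\Omega(1)}$.

The lower bound tracks the entropy of each layer conditioned on the layers below it. No input and no nonlinearity can reduce this entropy; only the scheduled contraction $A^r_t$ can. Values that are kept for a while and then overwritten therefore occupy memory until their scheduled erasure. Bursts of writes at many time scales force this cost on the stack. The proofs are in Appendices B and C.

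**Corollary 4.2.** *Let $D\le\log L$, and consider $\Lambda$-regular models of width $W$ that simulate $n$ gated channels with error $1/20$.*

*(a) A convolutional model of depth one, with any kernel, has $W\ge cnL/\log(L\Lambda W)$.*

*(b) A stacked STU of depth $D$, with any number of filters, has*

$$W\ge\frac{c\,nL^{1/D}}{(D\log(L\Lambda W))^3}.$$

*(c) A stacked STU of depth $D$ achieves $W=O(nL^{1/D})$ with $K=O(\log^2L)$ and $\Lambda=\mathrm{poly}(nL)$.*

Part (a) shows that the depth in Theorem 3.1 is optimal. For $n$ and $\Lambda$ polynomial in $L$, parts (b) and (c) show that the undilated STU reaches width $n\,\mathrm{polylog}(L)$ at depth $\Theta(\log L/\log\log L)$ and no sooner. The proof is in Appendix D.

## 5 Bursty Inputs

Fix $\gamma\in(0,1)$. Let the write steps form a stationary renewal process whose gaps $g\in\{1,\dots,L\}$ satisfy $\Pr(g\ge x)=x^{-\gamma}$ for $x=1,\dots,L$. Let the written values be independent and uniform on $[-1,1]^n$. This distribution depends on neither the model nor its depth.

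**Theorem 5.1.** *There is $c_\gamma>0$ such that the following holds for $D\le\frac13\log_2L$. Every non-selective stack of depth $D$ with $S\le c_\gamma nDL^{\gamma/D}$ has, on this distribution,*

$$\mathbb E\|y_t-x_t\|^2\ge\frac{1-\gamma}{600}\,n\qquad\text{for all }3L/4\le t\le L.$$

The proof is in Appendix E.

## 6 Conclusion

Two layers of fixed filters express any diagonal selective recurrence at nearly the same width. What selection provides is a saving in memory, by the factor $\Gamma(L,D)$. The low effective rank that makes spectral filters efficient is also what prevents a shallow stack of them from selecting, and fixed delays remove this obstruction. These results concern representation. Whether training finds the two-layer construction remains open.

## References

- [AET+24] S. Arora et al. Zoology: Measuring and improving recall in efficient language models. ICLR, 2024.
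- [ANL26] E. Alsmann, L. Noori, M. Lange. On the expressiveness of state space models via temporal logics. arXiv:2601.19467.
- [ASCH23] N. Agarwal, D. Suo, X. Chen, E. Hazan. Spectral state space models. arXiv:2312.06837.
- [Ble89] G. Blelloch. Scans as primitive parallel operations. IEEE Trans. Computers, 1989.
- [BS80] J. Bentley, J. Saxe. Decomposable searching problems I. J. Algorithms, 1980.
- [DG24] T. Dao, A. Gu. Transformers are SSMs. ICML, 2024.
- [DSF+24] S. De et al. Griffin. arXiv:2402.19427.
- [Gar95] W. Gardner. Efficient convolution without input-output delay. J. Audio Eng. Soc., 1995.
- [GD23] A. Gu, T. Dao. Mamba. arXiv:2312.00752.
- [Gri92] A. Griewank. Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. Optim. Methods Softw., 1992.
- [Hei23] F. Heinsen. Efficient parallelization of a ubiquitous sequential computation. Preprint, 2023.
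- [HNI+26] G. Heo et al. Why depth matters in parallelizable sequence models. arXiv:2603.05573.
- [HSZ17] E. Hazan, K. Singh, C. Zhang. Learning linear dynamical systems via spectral filtering. NeurIPS, 2017.
- [KV83] V. Kaimanovich, A. Vershik. Random walks on discrete groups: boundary and entropy. Ann. Probab., 1983.
- [LAG+23] B. Liu et al. Exposing attention glitches with flip-flop language modeling. NeurIPS, 2023.
- [Lan61] R. Landauer. Irreversibility and heat generation in the computing process. IBM J. Res. Dev., 1961.
- [LH78] S. Leung-Yan-Cheong, M. Hellman. The Gaussian wire-tap channel. IEEE Trans. Inf. Theory, 1978.
- [MPS24] W. Merrill, J. Petty, A. Sabharwal. The illusion of state in state-space models. ICML, 2024.
- [ODZ+16] A. van den Oord et al. WaveNet. arXiv:1609.03499.
- [SFDH25] D. Shah, S. Fortgang, S. Druchyna, E. Hazan. SpectraLDS: Provable distillation for linear dynamical systems. 2025.
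- [SKRC26] M. Shakerinava, B. Khavari, S. Ravanbakhsh, S. Chandar. The expressive limits of diagonal SSMs for state-tracking. arXiv:2603.01959.
- [SVH24] Y. Sarrof, Y. Veitsman, M. Hahn. The expressive capacity of state space models. NeurIPS, 2024.
- [SWF23] J. Shi, K. Wang, E. Fox. Sequence modeling with multiresolution convolutional memory. ICML, 2023.
- [WX23] S. Wang, B. Xue. State-space models with layer-wise nonlinearity are universal approximators with exponential decaying memory. NeurIPS, 2023.
- [ZLWS26] N. Zubić, Q. Li, Y. Wang, D. Scaramuzza. On the expressive power and limitations of multi-layer SSMs. arXiv:2604.14501.

## A Proof of Theorem 3.1

For every power of two $b$, a dilated STU computes the delay $u_{t-b}$ and the box sum $\sum_{i<b}u_{t-i}$ exactly. Their two-step differences are, respectively,

$$u_{t-b}-u_{t-b-2}\qquad\text{and}\qquad u_t+u_{t-1}-u_{t-b}-u_{t-b-1}.$$

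We use only these filters. We treat one channel at a time and represent complex numbers by pairs of reals.

Raise each modulus $|a_t|$ to at least $\varepsilon/L^2$. Since $|x_t|\le L$, this changes $x_t$ by at most $\varepsilon$. Now $a_t=e^{-\ell_t}$ with $\operatorname{Re}\ell_t\ge0$, and $\ell_t$ is an $O(L^2/\varepsilon)$-Lipschitz function of the input. Write $\ell(s,t]=\sum_{s<i\le t}\ell_i$, with $\ell_i=v_i=0$ for $i\le0$.

**A decomposition of the past.** For a power of two $b\le L$, let block $j$ at scale $b$ be $((j-1)b,jb]$. Put

$$w_{b,j}=\sum_{(j-1)b<s\le jb}e^{-\ell(s,jb]}v_s.$$

Fix $t$, and let $q_b=\lfloor t/b\rfloor$ and $p_b=(q_b-1)b$. Then $p_1=t-1$, and $p_b<0$ for $b>L$. The difference $p_b-p_{2b}$ equals $b$ if $q_b$ is even and $2b$ if it is odd. The intervals $(p_{2b},p_b]$ therefore partition the past, and

$$x_t=v_t+\sum_b\Big(e^{-\ell((q_b-1)b,\,t]}\,w_{b,q_b-1}+\mathbf 1_{q_b\text{ odd}}\;e^{-\ell((q_b-2)b,\,t]}\,w_{b,q_b-2}\Big).\tag{4}$$

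**Block sums.** Route a signal into five channels according to its block index modulo five, and apply a box of length $4b$ to each. The window $(t-4b,t]$ meets at most five consecutive blocks. It contains the elapsed part of the current block and all of the preceding three. One layer thus returns these four sums separately.

**First layer.** For every $b$, compute $v_{t-b}$, the box sum $\ell(t-b,t]$, and the block sums of $\ell$. The block sums give $\ell(jb,t]$ for $q_b-2\le j\le q_b$. The next position-wise map forms

$$z^b_t=\exp\big(-\ell(t-b,t]+\ell(jb,t]\big)\,v_{t-b},\qquad j=\lceil t/b\rceil-1.$$

This is the term $s=t-b$ of $w_{b,j}$. Hence the sum of $z^b$ over block $j+1$ equals $w_{b,j}$.

**Second layer.** Compute the block sums of $z^b$ at scale $b$. Blocks $q_b$ and $q_b-1$ are complete at time $t$, so we obtain $w_{b,q_b-1}$ and $w_{b,q_b-2}$. The output map evaluates (4).

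Each scale uses $O(1)$ channels. Every exponent has nonpositive real part and every intermediate value is $O(L\log(L/\varepsilon))$, which gives the stated regularity. ∎

### A.1 Proof of Corollary 3.2

We use a standard interpolation estimate.

**Lemma A.1.** *For $T\ge2$ and $\eta\in(0,1/2)$, there are $O(\log^2(T/\eta))$ rates $\beta_j\ge0$ such that every $\beta\in[0,\infty]$ has coefficients $|c_j(\beta)|\le2$ with*

$$\Big|e^{-\beta x}-\sum_jc_j(\beta)e^{-\beta_jx}\Big|\le\eta\qquad\text{for }x\in\{0\}\cup[1,T].$$

*Here $e^{-\infty\cdot0}=1$.*

*Proof.* For $\beta\le\eta/T$ use the rate $0$. For $\beta\ge\log(1/\eta)$ use the rate $\log(1/\eta)$. Cover the remaining values by $O(\log(T/\eta))$ intervals $[b,2b]$, and interpolate in $\beta$ at $k$ Chebyshev nodes on each. The Lagrange polynomials are bounded by $2$, and the error is at most $2(b/4)^kx^ke^{-bx}/k!\le2\cdot4^{-k}$. Take $k=O(\log(1/\eta))$. ∎

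Apply the lemma to the eigenvalues of $A$, with $T=L\Delta$ and $\eta=\varepsilon/(2L)$. Define $x^{(j)}_t=e^{-\beta_j\Delta_t}x^{(j)}_{t-1}+u_t$. Unrolling the recurrences gives

$$\Big\|Cx_t-\sum_jC\,c_j(A)\,B\,x^{(j)}_t\Big\|\le\frac\varepsilon2\|B\|\|C\|.$$

The features $x^{(j)}$ do not depend on $A,B,C$. Theorem 3.1 computes them to any required accuracy at the stated width. ∎

## B Proof of Theorem 4.1(a)

Pad the stack with empty layers so that its depth is $D$. Extend it periodically to all times, with $A^r_t=0$ when $t\equiv1\pmod L$. Each period is then a fresh run of the original stack.

A *pattern* is a set of write steps. Written values are independent and uniform on $[-1,1]^n$. All information quantities are computed for a fixed pattern, and $H$ denotes differential entropy. If $V$ is a written value and $\mathbb E\|y-V\|^2\le n\varepsilon^2$, the Gaussian entropy bound gives

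$$I(V;y)\ge n\log2-\frac n2\log(2\pi e\varepsilon^2)\ge n\log\frac1{3\varepsilon}=:I_0.\tag{5}$$

**Information by erasure time.** Fix a layer $r$. For $t\le T$ let $P_{t,T}=A^r_T\cdots A^r_{t+1}$. For $X\sim\nu$ with finite second moment and an independent standard Gaussian $\zeta$, define

$$F_{t,T}(\nu)=H(P_{t,T}X+\rho\zeta)-H(\rho\zeta),\qquad f_{t,T}=F_{t,T}-F_{t,T+1}.$$

Since $P_{t,T}=0$ for $T\ge t+L$, we have $F_{t,T}=\sum_{T'\ge T}f_{t,T'}$. Put

$$\psi^r_T(t)=\mathbb E\,f_{t,T}\big(\mathrm{Law}(h^r_t\mid h^{<r}_t)\big),\qquad \kappa_r(t,T)=f_{t,T}\big(\mathcal N(0,R^2I)\big),$$

and $\bar\kappa_r(y)=\frac1L\sum_{t=0}^{L-1}\kappa_r(t,t+y)$.

Informally, $\psi^r_T(t)$ is the memory occupied at time $t$ that will be erased just after time $T$, and $\kappa_r(t,T)$ is its capacity. The former depends only on the pattern up to time $t$. The latter does not depend on the pattern.

**Lemma B.1.** *For $s\le t\le T$,*

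$$0\le\psi^r_T(s)\le\psi^r_T(t)\le\kappa_r(t,T).$$

*Moreover, $\bar\kappa_r$ is nonincreasing and $\sum_{y\ge0}\bar\kappa_r(y)=S_r$.*

Fix integers $1\le s_0<s_1<\dots<s_D$, and write $d_r=s_r-s_{r-1}$.

**Lemma B.2.** *Suppose $V$ is written at step $\tau+1$ and all later steps are idle. Then $I(V;h^{\le D}_{\tau+s_D})\le\sum_r\lambda_r$, where*

$$\lambda_r=\sum_{T\ge\tau+s_r}\big[\psi^r_T(\tau+s_{r-1})-\psi^r_T(\tau)\big].$$

**Random patterns.** Let $g_1,g_2,\dots$ be independent copies of a positive integer variable $g$. Let $\tau_1$ be independent of them and uniform on $\{0,\dots,L-1\}$, and put $\tau_{i+1}=\tau_i+g_i$. The value $V_i$ is written at step $\tau_i+1$.

Let $I_i(s)=I(V_i;h^{\le D}_{\tau_i+s})$, computed for the pattern truncated after write $i$. Define

$$J(s)=\limsup_{M\to\infty}\frac1M\sum_{i\le M}\mathbb E\,I_i(s).$$

Call write $i$ *$s$-long* if $g_i\ge s$. Let $G(s)$ be distributed as the time from an $s$-long write to the next one.

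**Lemma B.3.** *If $\Pr(g\ge s_{D-1})>0$, then*

$$J(s_D)\le\sum_{r=1}^D\mathbb E\sum_{d_r\le y<d_r+G(s_{r-1})}\bar\kappa_r(y).$$

**Lemma B.4.** *For integers $1\le a<b$,*

$$\sum_{j\ge0}\ \sum_{2^ja\le y<2^jb}\bar\kappa_r(y)\le2S_r\log_2(b/a).$$

We now prove the theorem from these lemmas.

Let $2\le s\le L/2$. With probability at least $1/2$, steps $\tau_i+1$ and $\tau_i+s$ lie in the same period. For the truncated pattern, the output at the end of that period estimates $V_i$. It is a function of $h^{\le D}_{\tau_i+s}$ and later noise. By (5), $J(s)\ge I_0/2$ for every gap distribution.

Suppose $2^ks_D\le L$. For each $j=0,\dots,k-1$, apply Lemma B.3 with all gaps and all $s_r$ multiplied by $2^j$. This multiplies $d_r$ and $G(s_{r-1})$ by $2^j$. Summing over $j$ and using Lemma B.4 gives

$$kI_0\le4\sum_rS_r\;\mathbb E\log_2\Big(1+\frac{G(s_{r-1})}{d_r}\Big).\tag{6}$$

**The gap distribution.** For an integer $m\ge4$, take $g=m^Z$, where $\Pr(Z\ge z)=(2/m)^z$ for $z=0,1,\dots$. Let $m^j$ be the least power of $m$ that is at least $s$.

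Then $G(s)$ is one long gap, distributed as $m^{j+Z}$, plus an independent run of short gaps. The expected total length of that run is

$$\frac{\mathbb E[g;\,Z<j]}{\Pr(Z\ge j)}\le\Big(\frac m2\Big)^j\sum_{i<j}2^i\le m^j.$$

By Jensen's inequality,

$$\mathbb E\log_2(1+G(s)/d)\le\mathbb E\log_2(1+2m^{j+Z}/d).\tag{7}$$

**Case 1: $D\le\frac13\log_2L$.** Take $m=\lfloor L^{1/D}/2\rfloor\ge4$, $s_r=m^r$ and $k=D$. In every layer, the right side of (7) is at most

$$\log_2\Big(1+\frac2{m-1}\Big)+\sum_{z\ge1}\Big(\frac2m\Big)^z\log_2(4m^{z-1})=O(1/m).$$

Thus (6) gives $S\ge cDL^{1/D}I_0$.

**Case 2: $D>\frac13\log_2L$.** Put $Q=\lceil8D/\log L\rceil$. In this range $\Gamma(L,D)=O(\log L/\log(2Q))$.

Suppose first that $Q\le L^{1/4}$. Take $m=4$, $s_0=Q$ and $d_r=\lceil s_{r-1}/Q\rceil$. Then $s_D\le Qe^{2D/Q}\le\sqrt L$, so we may take $k=\lfloor\frac12\log_2L\rfloor$. In (7) we have $m^j/d_r\le4Q$ and $\mathbb EZ=1$, so its right side is at most $\log_2(1+8Q)+2$. Now (6) gives $S\ge cI_0\log L/\log(2Q)$.

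If $Q>L^{1/4}$, then $\Gamma(L,D)=O(1)$. A single write at step one gives

$$I_0\le I(V;h^{\le D}_L)\le\sum_r\big[H(h^r_L)-H(\rho\xi^r_L)\big]\le S.$$

Finally, $I_0\ge\frac n2\log(1/\varepsilon)$ for $\varepsilon\le1/10$. ∎

### B.1 Proofs of Lemmas

*Proof of Lemma B.1.* Write $A=A^r_{T+1}$ and

$$Y=P_{t,T}X+\rho\zeta,\qquad Y'=AY+\rho(I-AA^\top)^{1/2}\zeta',$$

where $\zeta'$ is another independent standard Gaussian. Given $X$, the variable $Y'$ is distributed as $P_{t,T+1}X+\rho\zeta$. Hence $f_{t,T}(\nu)=H(Y)-H(Y')$. This functional is invariant under translations of $\nu$. We need two further properties.

First, *conditioning decreases $f$ on average*. Conditioning on a variable $U$ independent of $\zeta,\zeta'$ lowers it by $I(U;Y)-I(U;Y')$, which is nonnegative by data processing. Taking $U=X$ shows $f\ge0$. It also follows that adding an independent vector to $X$ cannot decrease $f$.

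Second, *if $\mathrm{Cov}(X)\preceq R^2I$, then $f_{t,T}(\nu)\le\kappa_r(t,T)$*. Let $Y_*,Y_*'$ arise from a Gaussian with the mean and covariance of $X$. Then

$$H(Y_*)-H(Y)=\mathrm{KL}(Y\|Y_*)\ge\mathrm{KL}(Y'\|Y'_*)=H(Y'_*)-H(Y').$$

So replacing $X$ by this Gaussian does not decrease $f$. Neither does adding an independent Gaussian to raise the covariance to $R^2I$.

Let $\mathcal G_{s,t}$ be generated by $h^{<r}_s$ and all written values and noises in $(s,t]$. By (3), it determines both $h^{<r}_t$ and $h^r_t-P_{s,t}h^r_s$. By independence, the law of $h^r_s$ given $\mathcal G_{s,t}$ equals its law given $h^{<r}_s$. Since $P_{t,T}P_{s,t}=P_{s,T}$, translation invariance yields

$$\mathbb E\,f_{t,T}\big(\mathrm{Law}(h^r_t\mid\mathcal G_{s,t})\big)=\psi^r_T(s).\tag{8}$$

The two properties now give

$$0\le\psi^r_T(s)\le\psi^r_T(t)\le f_{t,T}(\mathrm{Law}(h^r_t))\le\kappa_r(t,T).$$

If $X\sim\mathcal N(0,R^2I)$, then $A^r_{t+1}X$ has covariance at most $R^2I$. Therefore $\kappa_r(t,T)\le\kappa_r(t+1,T)$ for $t<T$. Averaging over a period shows that $\bar\kappa_r$ is nonincreasing. Its sum is $F_{t,t}(\mathcal N(0,R^2I))=S_r$. ∎

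*Proof of Lemma B.2.* Fix $r$. Put $t=\tau+s_{r-1}$, $T=\tau+s_r$ and $Y=P_{t,T}h^r_t+\rho\xi^r_T$.

All steps in $(t,T]$ are idle. Hence $h^{\le r}_T$ is a function of $(h^{<r}_t,Y)$ and of noises independent of $(V,h^{<r}_t,Y)$. It follows that

$$I(V;h^{\le r}_T)\le I(V;h^{<r}_t)+I(V;Y\mid h^{<r}_t).$$

The field $\mathcal G_{\tau,t}$ determines $V$ and $h^{<r}_t$. So the last term is at most

$$H(Y\mid h^{<r}_t)-H(Y\mid\mathcal G_{\tau,t})=\sum_{T'\ge T}\big[\psi^r_{T'}(t)-\psi^r_{T'}(\tau)\big]=\lambda_r,$$

where we used (8). Induction on $r$ finishes the proof. ∎

*Proof of Lemma B.3.* Fix $r$, and put $s=s_{r-1}$ and $p=\Pr(g\ge s)$. Let $\lambda(i)$ be the quantity $\lambda_r$ for the pattern truncated after write $i$. It depends only on $\tau_1,g_1,\dots,g_{i-1}$, so it is independent of $g_i$. Consequently

$$p\sum_{i\le M}\mathbb E\,\lambda(i)=\mathbb E\sum_{i\le M,\ i\text{ is }s\text{-long}}\lambda(i).\tag{9}$$

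If write $i$ is $s$-long, the truncated and full patterns agree through time $\tau_i+s$. All terms on the right of (9) can therefore be computed with the functions $\psi^r_T$ of the full pattern. The intervals $(\tau_i,\tau_i+s]$ of the $s$-long writes are disjoint.

Fix $T$, and consider the $s$-long writes $i\le M$ with $\tau_i+s_r\le T$. By Lemma B.1, their increments of $\psi^r_T$ sum to at most $\kappa_r(\tau_{i^*}+s,T)$, where $i^*$ is the last of them. Charge this amount to $i^*$.

Let $G_i$ be the time from write $i$ to the next $s$-long write. Then write $i$ is charged

$$\sum_{d_r\le y<d_r+G_i}\kappa_r(\tau_i+s,\ \tau_i+s+y).$$

The one exception is the last $s$-long write among the first $M$, which is charged at most $S_r$.

Given all the gaps, $\tau_i$ is uniform modulo $L$. Averaging over $\tau_1$ therefore replaces each summand by $\bar\kappa_r(y)$. Hence (9) is at most

$$Mp\;\mathbb E\sum_{d_r\le y<d_r+G(s)}\bar\kappa_r(y)+S_r.$$

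Divide by $Mp$, let $M\to\infty$, and sum over $r$ using Lemma B.2. ∎

*Proof of Lemma B.4.* If $b\ge2a$, each $y$ is counted at most $\lceil\log_2(b/a)\rceil\le2\log_2(b/a)$ times.

If $b<2a$, monotonicity bounds the sum by $(b/a-1)\sum_j2^ja\,\bar\kappa_r(2^ja)$. The disjoint intervals $(2^{j-1}a,2^ja]$ each contain at least $2^{j-1}a$ integers, so the last sum is at most $2S_r$. Finally, $x-1\le\log_2x$ on $[1,2]$. ∎

## C Proof of Theorem 4.1(b)

**Storage cells.** Suppose numbers bounded by $L$ are stored at prescribed times at least $b$ steps apart. Suppose also that only the latest number is ever read, and only when it is at most $b$ steps old.

Use one coordinate with transition $\alpha=\eta^{1/b}$ and noise level $\rho=\eta^2$, where $\eta\le1/2$. To store a number, add it to the coordinate. To read at age $j$, divide by $\alpha^j\ge\eta$. The root mean square error is at most

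$$\frac{L\eta}{1-\eta}+\frac{\rho\sqrt L}{\eta}\le3L\eta.$$

On one channel, an interval of length $\ell$ acts by a map $x\mapsto ax+w$ with $|a|\le1$ and $|w|\le\ell$. We call $(a,w)$ its *summary*. A *slot* stores one summary per channel, using four cells for each. After every read we project the summary onto these two discs, which does not increase its error.

**Construction for $D\le\log L$.** Put $m=\lceil L^{1/D}\rceil$. Blocks at level $r$ have length $m^r$ and consist of $m$ children at level $r-1$.

Layer $r$ has $m$ slots. When the $i$th child of a level-$r$ block ends, its summary is stored in slot $i$. For $r=1$ this summary is the input. For $r>1$ it is the composition of the $m$ slots of layer $r-1$ at the same time step. Each slot is written once every $m^r$ steps, so cells with $b=m^r$ suffice.

The base-$m$ expansion of $t$ partitions $[1,t]$ into blocks whose summaries are currently stored. If $t=m^D$, use all slots of the top layer. The output composes these summaries. The state dimension is $O(nmD)$.

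For $\log L<D\le8\log L$, use this construction with $\lfloor\log L\rfloor$ layers.

**Construction for $D>8\log L$.** Put $m=\lfloor D/(4\log L)\rfloor\ge2$, and use $q=\lceil\log_mL\rceil\le2\log L$ levels. Split the channels into $m$ groups of size at most $\lceil n/m\rceil$. Give each level $2m$ consecutive layers, each with two slots of the size of one group.

When the $i$th child of a block ends, group $j$ stores the composition of the first $i$ children in layer $i+j$ of that level, in slot $i\bmod2$. This requires the new child's summary, which the previous level supplies. For $i>1$ it also requires slot $(i-1)\bmod2$ of layer $i+j-1$. That slot lies in a lower layer and is not overwritten at this step.

Different groups write to different layers. Writes are at least one child length apart, and a value is read at most one child length after it is stored. So cells again suffice. The output composes at most one stored summary per level and channel.

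The depth is $2mq\le D$. The state dimension is $O(mq\lceil n/m\rceil)=O(n\Gamma(L,D)+D)$.

**Error.** In both constructions, each output coordinate is obtained from the input summaries by a tree of compositions with $O(L)$ reads. Starting from the root, replace each value read by the value that was stored, and expand the latter into its factors.

Each replacement changes one factor of a composition. All multipliers in it have modulus at most one, and all intermediate states have modulus at most $L$. The output therefore changes by $O(L)\cdot3L\eta$ in root mean square, and the total error is $O(L^3\eta)$.

Take $\eta=c\varepsilon/L^3$. Every cell has root mean square $O(L)$, so $\log(R/\rho)=O(\log(nL/\varepsilon))$. ∎

## D Proof of Corollary 4.2

**(a)** The recurrence $h_t=h_{t-1}+\mathcal K_{L-t}\pi^1_t(u_t)$ has dimension at most $W$ and satisfies $h_L=z^1_L$. Adding noise of level $\rho=1/(20\Lambda\sqrt{LW})$ changes $y_L$ by at most $1/20$ in root mean square. We may take $R=L\Lambda^2+1$. Apply Theorem 4.1(a) with $D=1$.

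**(b)** Put $p=D\log(L\Lambda W)$ and $\eta=e^{-C_0p}$, for a large absolute constant $C_0$. Since $\sigma_k\le1$ and $K\le L$, an STU kernel has norm $O(L^2\Lambda)$ at each lag. By induction over layers, an additive error of root mean square $\theta$ in every $z^r_t$ changes the output by at most $(L\Lambda)^{O(D)}\theta$.

Delete the filters with $\sigma_k\le\eta^4$. This changes each kernel by $O(L^2\Lambda\eta)$ per lag. For each remaining filter, the eigenvector equation gives

$$\sigma_k^{1/4}\phi_k=\sigma_k^{-3/4}\int_0^1\langle\mu_\alpha,\phi_k\rangle\,\mu_\alpha\,d\alpha.$$

Since $\int_0^1\langle\mu_\alpha,\phi_k\rangle^2d\alpha=\sigma_k$, this is a signed mixture of total mass at most $1/\eta$.

Passing the filter $\mu_\alpha$ through the recursion in (2) produces the kernel

$$i\mapsto\frac{\alpha^i}{1+\alpha}-\frac12-\frac{1-\alpha}{2(1+\alpha)}(-1)^i.$$

Indeed, this sequence vanishes at $i=0,1$, and its two-step difference is $\mu_\alpha$. The negative filters multiply it by $(-1)^i$. The three taps produce combinations of $1$, $(-1)^i$ and $0^i$. The whole kernel is therefore a matrix-valued mixture of sequences $\alpha^i$, with $\alpha\in[-1,1]$, of total mass $O(L\Lambda/\eta)$.

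Apply Lemma A.1 with $T=L$ and accuracy $\eta^2$. Up to an error $O(L\Lambda\eta)$ per lag, the kernel becomes a combination of $O(p^2)$ sequences $(\pm e^{-\beta_j})^i$, with coefficients of norm $O(L\Lambda/\eta)$. It is then realized by a diagonal contraction of dimension $O(Wp^2)$, whose readout we absorb into the position-wise maps.

Add state noise of level $\rho=\eta^2$. All these changes together add at most $\mathrm{poly}(L\Lambda W\log(1/\eta))\,\eta$ to each $z^r_t$. For $C_0$ large, the output changes by at most $1/20$.

We have obtained a non-selective stack with error $1/10$ and memory $O(DWp^3)$. Theorem 4.1(a) gives $DWp^3\ge cnDL^{1/D}$.

**(c)** Use the first construction of Appendix C. Replace each cell by the scalar STU of Theorem 2.1, with accuracy $\eta^2/L$. Its inputs are bounded by $L$, so its error is at most $\eta^2$, and the same error analysis applies. Dividing by $\alpha^j$, clipping and composing summaries are all $\mathrm{poly}(nL)$-Lipschitz. ∎

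## E Proof of Theorem 5.1

Use the notation of Appendix B with the power-law gaps. For integers $x\ge1$ we have $\mathbb E\min(g,x)\le x^{1-\gamma}/(1-\gamma)$. Splitting $G(s)$ into its long gap and its run of short gaps gives

$$\mathbb E\min(G(s),x)\le\frac{\mathbb E\min(g,x)}{\Pr(g\ge s)}.$$

By Markov's inequality, $\Pr(G(s)\ge x)\le(s/x)^\gamma/(1-\gamma)$. Hence $G(s)$ is stochastically dominated by $sX$, where $X$ is a positive integer variable with $\Pr(X>x)=\min(1,x^{-\gamma}/(1-\gamma))$ at integers $x$.

Let $m=\lfloor L^{1/D}/2\rfloor$ and $s^*=\lfloor L/2\rfloor$. Apply Lemma B.3 with $s_r=2^jm^r$ for each $j=0,\dots,D-1$, keeping the gap distribution fixed. In each case $s_D\le s^*$, and $J$ is nonincreasing by data processing. Averaging over $j$ and using Lemma B.4,

$$J(s^*)\le\frac{2S}D\,\mathbb E\log_2\Big(1+\frac X{m-1}\Big)=\frac{2S}{D\log2}\int_0^\infty\frac{\Pr(X>x)}{m-1+x}\,dx=O_\gamma\Big(\frac S{Dm^\gamma}\Big).$$

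For $c_\gamma$ small enough, this is at most $n/8$.

For $i>L$, the quantity $\mathbb EI_i(s^*)$ does not depend on $i$. It averages over a uniform position $\tau\in\{0,\dots,L-1\}$ and independent preceding gaps. By Markov's inequality, with probability at least $1/8$ we have both $\tau\le L/4$ and $I_i(s^*)\le n$. For such a pattern, if no further write occurs, (5) shows that the mean squared error is at least $n/(9e^2)$ at every time $t\in[3L/4,L]$.

In the stationary process, consider the event that step $\tau+1$ is a write followed by a gap of length $L$. Its probability is $L^{-\gamma}/\mathbb Eg\ge(1-\gamma)/L$. Given this event, the preceding gaps are independent copies of $g$. These events are disjoint for $0\le\tau<L$. The expected squared error at time $t$ is therefore at least

$$\frac{1-\gamma}{8}\cdot\frac n{9e^2}\ge\frac{1-\gamma}{600}\,n.\qquad∎$$
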